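\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Representative Scenarios for All-Pairs Robust Shortest Paths: A Nearly Tight Trade-Off in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A representative scenario replaces a robust problem by a nominal one. In a network, the same scenario can be reused for every origin and destination. We ask what $K$ fixed scenarios can guarantee for the min-max shortest path problem, if each pair of nodes takes the best of its $K$ nominal shortest paths.

For undirected networks with $n$ nodes and nonnegative costs, the worst-case answer is $n^{1/(2K)}$ up to polylogarithmic factors, for every $K$. There always exist $K$ scenarios with guarantee $O(n^{1/(2K)}\log^{17}n)$, however large the uncertainty set is, and some networks require $\Omega(n^{1/(2K)}/\sqrt K)$. Moreover, $O(\log^2 n)$ scenarios achieve $O(\log n)$, and in the worst case $n^{1-\epsilon}$ scenarios do not achieve a smaller order. For directed networks, and for min-max regret, we prove a lower bound of $\Omega(n^{1/3}/K)$. Given $\beta$-approximate robust paths for all pairs, our scenarios can be computed in expected polynomial time, at the loss of a factor $\beta$.
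\end{abstract}

\textbf{Keywords: } robust optimization; representative scenarios; shortest paths; approximation guarantees

\section{Introduction}

Let $G=(V,E)$ be a network with $n\ge2$ nodes, and let $\cU=\{\pmb c^1,\dots,\pmb c^N\}\subseteq\mathbb R^E_{\ge0}$ be a set of cost scenarios. The worst-case cost of $S\subseteq E$ is
\[ f(S)=\max_{i\in[N]}\sum_{e\in S}c^i_e, \]
and the robust shortest path problem for two nodes $s,t$ is
\[ OPT(s,t)=\min\{f(P): P\text{ is an $s$-$t$ path}\}. \tag{\textsc{MinMax}} \]
The problem is NP-hard, see the survey \cite{ABV}. A standard remedy is to solve a nominal problem for one scenario that stands in for $\cU$, such as the average of all scenarios (the midpoint) or their element-wise maximum. The following guarantees hold for general combinatorial problems.

\begin{theorem}[\cite{ABV,G18}]\label{th-known}
A nominal solution for the midpoint is an $N$-approximation. A nominal solution for the element-wise maximum is a $\min\{N,|X|\}$-approximation, where $|X|$ is the largest cardinality of a feasible solution.
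\end{theorem}

The bound $|X|$, which is at most $n-1$ for paths, is due to Goerigk \cite{G18}. It shows that a guarantee can depend on the dimension instead of $N$. The same paper gives a linear program that selects a scenario from $conv(\cU)$ with a guarantee of at most $N$. A single scenario with guarantee $O(\sqrt{|E|})$ follows from the approximation of $f$ by the square root of an additive function \cite{GHIM,BDF}.

These scenarios can be chosen without knowing $s$ and $t$. Once computed, they let an ordinary shortest path algorithm answer every robust query in the network. It is natural to ask how much is gained by keeping two, three or $K$ scenarios. Methods that reduce $\cU$ to several scenarios are developed in \cite{CG,GK,FGK}, and Fairbrother, Goerigk and Khosravi \cite{FGK} name the reuse of one reduction for many $s$-$t$ pairs as a goal. There, the reduced problem is again of min-max type. For a single pair, an $O(\sqrt{n\log N/\log\log N})$-approximation can be found in polynomial time \cite{KZ}, and an $O(\log n\log N)$-approximation in quasi-polynomial time \cite{LXZ}. These algorithms do not provide edge costs that are valid for other pairs.

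Our question is also related to covering a metric by few trees \cite{AP,TZ,BFN}, but the difficulty is a different one. If $f$ is additive, one scenario is exact. If it is not, subpaths of optimal paths can be far from optimal, and pairs at different distances make conflicting demands on the same edges.

This paper determines the trade-off between the number of scenarios and their guarantee in undirected networks, up to polylogarithmic factors. We show that $K$ scenarios achieve $O(n^{1/(2K)}\log^{17}n)$ for all pairs at once, independently of $N$ (Theorem~\ref{th-main}), and that the exponent is optimal for every fixed $K$ (Theorem~\ref{th-lower}). Thus a second scenario lowers $n^{1/2}$ to $n^{1/4}$, a third lowers it to $n^{1/6}$, and $\Theta(\log n/\log\log n)$ scenarios are necessary and sufficient for a polylogarithmic guarantee. To our knowledge, no guarantee of order $n^{1/2-\epsilon}$ was known for any constant number of scenarios. Section~\ref{sec-log} shows that the trade-off levels off at $\Theta(\log n)$. Section~\ref{sec-dir} shows that it extends neither to directed networks nor to regret. The upper bounds are first proved as existence statements, and Section~\ref{sec-comp} explains how to compute the scenarios from any single-pair approximation algorithm.

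\section{Scenario construction based on landmarks}\label{sec-main}

Throughout, paths are simple and parallel edges are allowed. A guarantee has to hold for every way of breaking ties in the nominal problem.

\begin{definition}
For $\pmb c\in\mathbb R^E_{\ge0}$, let $UB_{st}(\pmb c)$ be the largest value $f(Q)$ among all $s$-$t$ paths $Q$ that are shortest with respect to $\pmb c$. A set $\cC\subseteq\mathbb R^E_{\ge0}$ of \emph{representative scenarios} has \emph{guarantee} $R\ge1$ if
\[ \min_{\pmb c\in\cC}UB_{st}(\pmb c)\le R\cdot OPT(s,t) \]
for all $s,t$ that are joined by a path.
\end{definition}

\begin{example}
Take a chain of $a^2$ links, each consisting of two parallel edges. The first edge costs $1$ in a scenario that is common to all links. The second edge costs $a$ in a scenario of its own. All other costs are zero. If a representative scenario prefers the second edge on some link, the two ends of this link pay $a$ instead of $1$. Otherwise, the two ends of the chain pay $a^2$ instead of $a$. So one scenario cannot beat $a=\sqrt{n-1}$, while two scenarios solve every pair optimally.
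\end{example}

For the upper bounds, let $G$ be undirected and, without loss of generality, connected. We only use that $f$ is a \emph{cost function}, by which we mean that it is monotone and subadditive with $f(\emptyset)=0$. The \emph{cost} of a path is its value under $f$, whereas \emph{shortest} always refers to a constructed scenario.

All our scenarios are \emph{forest scenarios}, which are zero on a forest $F$ and positive elsewhere. If a shortest path contains two nodes of the same tree of $F$, it follows the tree between them. Hence, for every $L\subseteq F$, it becomes a shortest path in the contracted graph $G/L$. Conversely, if $L$ is a forest, a forest scenario of $G/L$ extends to $G$ by giving value zero to $L$ and value one to edges that became loops. By contracting a maximal forest of edges with $f(e)=0$, we may thus assume $f(e)>0$ for all $e\in E$.

Then $d(u,v):=OPT(u,v)$ is a metric. Any two nodes of a connected edge set $S$ are at distance at most $f(S)$. We fix an optimal path $P_{uv}$ for each pair, write $B(v,x)=\{u:d(u,v)\le x\}$, and set
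\[ \ell=\lceil\log_2 2n\rceil\ge2,\qquad b=49\ell^2,\qquad \gamma=4b,\qquad \Gamma=30\ell^2b\gamma,\qquad \Lambda=19b\Gamma. \]
These values are kept when a lemma is applied to a graph with fewer nodes. In a rooted forest, the \emph{root path} of a node leads from it to its root.

We begin with four tools that build on known ideas. The first is a variant of the path aggregation theorem of Chen, Hathcock, Hershkowitz and Ravi \cite{CHHR}. We include a short proof that counts records, as in \cite{Cohen}.

\begin{lemma}\label{lem-agg}
Let $Z\subseteq V$, and let $W_v$ be a path starting in $v$ for each $v\in Z$. There is a rooted forest on the nodes of these paths in which every root is the last node of some $W_v$, and every root path is a concatenation of at most $2\ell$ subpaths of the $W_v$, each traversed forwards.
\end{lemma}
\begin{proof}
Give the paths independent uniform priorities in $[0,1]$. The \emph{owner} of a node is the path of highest priority containing it. Each node points to its successor on its owner, and is a root if there is none. Along the pointers, the priority of the owner never decreases, and we advance on the owner while it stays the same. So there are no cycles.

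Follow the pointers from a fixed node. At each node, reveal one by one the priorities of the paths through it that have not been seen yet. The revealed values form an i.i.d.\ sequence of length at most $n$. The current owner has the largest value seen so far, so every owner is a record of this sequence. The number $Y$ of records among $n$ i.i.d.\ values satisfies $\mathbb E[2^Y]=\prod_{j=1}^n(1+1/j)=n+1$. Therefore, some starting node sees more than $2\ell$ owners with probability at most $n(n+1)2^{-2\ell-1}\le1/4$.
\end{proof}

The second tool combines this lemma with clustering by exponential shifts \cite{MPX,MPVX}. Such shifts were used for sparse partitions in \cite{Filtser}, and a related aggregation step appears in \cite{Busch}. Given a family $\cP$ of connected subgraphs, a \emph{piece} is a path contained in a member of $\cP$. A rooted forest has \emph{height} at most $h$ if every root path is a concatenation of at most $h$ pieces.

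\begin{lemma}\label{lem-cluster}
Let $\cP$ be a family of connected subgraphs of an undirected graph with at most $n$ nodes.
\begin{itemize}
\item[(a)] There is a rooted spanning forest of height at most $12\ell^2$ such that every member of $\cP$ meets at most $2\ell$ trees.
\item[(b)] There are $2\ell$ rooted forests of height at most $13\ell$ such that any two nodes of a common member lie in a common tree of one of the forests.
\end{itemize}
\end{lemma}
\begin{proof}
Let $D(u,v)$ be the least number of pieces that form a $u$-$v$ walk, or $\infty$ if there is none. Removing a closed subwalk does not increase the number of pieces, so finite values are attained by paths. For a parameter $\lambda$, draw independent shifts $\xi_x\ge0$ for all nodes, with $\Pr[\xi_x>z]=2^{-z/\lambda}$. Put
\[ \phi(v)=\max_x\,\bigl(\xi_x-D(v,x)\bigr)\ge0, \]
and let $x(v)$ be a maximizer. Note that $\phi(u)\le\phi(v)+D(u,v)$. Call $x$ a \emph{contender} at $s$ if $\xi_x-D(s,x)\ge\phi(s)-\lambda$. Then
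\begin{equation}\label{eq-cont}
\Pr[\text{there are more than $j$ contenders at $s$}]\le2^{-j}.
\end{equation}
To see this, condition on the $(j+1)$-th largest finite value $\xi_x-D(s,x)$ and on the set of nodes with the $j$ larger values. By memorylessness, each of these values independently exceeds the former by more than $\lambda$ with probability at least $1/2$.

Let $W_v$ be a path from $v$ to $x(v)$ with $D(v,x(v))$ pieces. If $u$ lies on its $j$-th piece, then
\begin{equation}\label{eq-piece}
D(v,u)\le j\qquad\text{and}\qquad \xi_{x(v)}-D(u,x(v))\ge\phi(v)+j-1.
\end{equation}
Hence $\phi(v)+j-1\le\phi(u)\le\phi(v)+j$. A forward subpath of $W_v$ from $u$ to $u'$ thus consists of at most $\phi(u')-\phi(u)+2$ pieces. Also, $\phi(x(v))\le\phi(v)+D(v,x(v))=\xi_{x(v)}$. Now apply Lemma~\ref{lem-agg} to any subfamily of the $W_v$. By telescoping, the root path from a node $v$ to its root $y$ consists of $k$ pieces, where
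\begin{equation}\label{eq-height}
D(v,y)\le k\le \xi_y-\phi(v)+4\ell.
\end{equation}

For (a), use all paths $W_v$ and $\lambda=4\ell+2$. With probability at least $1-2n2^{-2\ell}\ge3/4$, all shifts are at most $2\ell\lambda$ and every node has at most $2\ell$ contenders. The height is then at most $2\ell\lambda+4\ell\le12\ell^2$. Fix a member and a node $s$ in it. Every node $v$ of the member has $D(s,v)\le1$, so by \eqref{eq-height} its root is a contender at $s$.

For (b), use $\lambda=3$. Let $Z$ consist of the nodes $v$ with $\xi_y-D(v,y)<\phi(v)-1$ for all $y\ne x(v)$. By \eqref{eq-piece}, $x(u)=x(v)$ for every $v\in Z$ and every $u$ on $W_v$. Paths with different last nodes are therefore disjoint, and Lemma~\ref{lem-agg} for $Z$ gives each $v\in Z$ the root $x(v)$. If $s$ has only one contender, all $t$ with $D(s,t)\le1$ belong to $Z$ and have $x(t)=x(s)$. Repeat the construction $2\ell$ times independently. With probability at least $1-n2^{-2\ell}-2\ell n2^{-3\ell}\ge3/4$, every node has only one contender in some repetition, and all shifts are at most $9\ell$. The height bound follows from \eqref{eq-height}.
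\end{proof}

\begin{lemma}\label{lem-cells}
For every nonempty $A\subseteq V$, there are a spanning forest with root set $A$ and numbers $\rho(v)\le8\ell\, d(v,A)$ such that the root path of $v$ costs at most $\rho(v)$, and $\rho$ does not increase along root paths.
\end{lemma}
\begin{proof}
Initially, the nodes of $A$ are covered and have $\rho=0$. Consider the integers $j$ in increasing order. For each uncovered $v$ with $d(v,A)\le2^j$, take an optimal path to a nearest node of $A$ and stop at the first covered node. Lemma~\ref{lem-agg} attaches all new nodes of these paths to covered nodes at cost at most $2\ell2^j$. Cover them and give them $\rho=4\ell2^j$. By induction, their root paths cost at most $2\ell2^j+4\ell2^{j-1}=4\ell2^j$. A node $v$ that is first covered in step $j$ has $d(v,A)>2^{j-1}$.
\end{proof}

The last tool is the density net of Chan, Dinitz and Gupta \cite{CDG}.

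\begin{lemma}\label{lem-net}
Let $\mu\ge0$ be node masses, let $0<M\le\mu(V)$, and put $r(v)=\min\{x:\mu(B(v,x))\ge M\}$. Then $|r(u)-r(v)|\le d(u,v)$. There is a set $H\subseteq V$ such that $d(v,H)\le2r(v)$ for all $v$, and the balls $B(y,r(y))$ with $y\in H$ are pairwise disjoint.
\end{lemma}
\begin{proof}
The first claim is the triangle inequality. Scan the nodes by nondecreasing $r$, and select a node if its ball avoids all balls selected so far. The ball of a rejected node meets a selected ball of no larger radius.
\end{proof}

We now turn to the scenarios. The first construction works at a resolution $r(v)$ that varies over the network. Pairs that are much closer than the resolution pay about $r$. For the other pairs, the cost is controlled by the number of \emph{hubs} near their path.

\begin{lemma}\label{lem-hubs}
Let $H\subseteq V$ be a set of hubs, and let $r:V\to\mathbb R_{>0}$ satisfy $|r(u)-r(v)|\le d(u,v)$ and $d(v,H)\le2r(v)$ for all $u,v$. There is a forest scenario in which every shortest path $Q$ between any two nodes $s,t$ has the following properties.
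\begin{itemize}
\item[(a)] If $d(s,t)\le r(s)/b$, then $f(Q)\le\Gamma r(s)$.
\item[(b)] Let $P$ be an $s$-$t$ path with $r(v)\le\theta$ and $f(e)\le\theta$ for all its nodes and edges. Then $f(Q)\le m\Gamma\theta$, where $m$ is the number of hubs within distance $\Gamma\theta$ of $P$.
\end{itemize}
\end{lemma}
\begin{proof}
We cover $V$ by disjoint trees, considering levels $i\in\mathbb Z$ in increasing order. Let $X$ be the set of nodes covered before level $i$. Apply Lemma~\ref{lem-cluster}(a) in $G-X$. The members are all subpaths of the paths $P_{uv}$ with $d(u,v)\le2\gamma^i$ that avoid $X$. For each $v\notin X$ with $r(v)\le\gamma^i$, follow the fixed optimal path to a nearest hub, stopping just before the first node of $X$ if there is one. We call the resulting member a \emph{spoke}. The trees that meet a spoke are kept as the trees of level $i$, and the others are discarded.

For a node $v$ in a tree of level $i$, let $g(v)=b\gamma^i$. A path in this tree costs at most $2\cdot12\ell^2\cdot2\gamma^i\le g(v)$. Nodes on spokes have $r\le3\gamma^i$, so $r(v)\le(3+48\ell^2)\gamma^i$. On the other hand, $v$ was not covered earlier, so $r(v)>\gamma^{i-1}$. Together,
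\begin{equation}\label{eq-g}
r(v)\le g(v)<b\gamma\, r(v).
\end{equation}
The scenario is zero on the trees, and gives any other edge $e=uv$ the value $f(e)+g(u)+g(v)$. Let $\delta$ denote nominal distances in this scenario. Every edge of $Q$ that enters a new tree pays for itself and for the following tree path. Hence
\begin{equation}\label{eq-toll}
d(s,t)\le f(Q)\le\delta(s,t)+g(s).
\end{equation}
We use repeatedly that a walk meeting at most $k$ trees can be shortcut inside the trees, so that at most $k-1$ of its non-tree edges remain.

(a) All nodes of $P_{st}$ have $r(s)/2\le r\le2r(s)$. By \eqref{eq-g}, their levels $i$ satisfy $r(s)/(2b)\le\gamma^i<2\gamma r(s)$. The ratio of these bounds is $\gamma^2$. So if $i$ is the lowest level on $P_{st}$, only the levels $i$ and $i+1$ occur. As $d(s,t)\le2\gamma^i$, the path $P_{st}$ is a member at level $i$ and meets at most $2\ell$ trees of this level.

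Call the maximal subpaths of $P_{st}$ outside these trees \emph{segments}. Each segment is a member at level $i+1$ and meets at most $2\ell$ trees. After shortcutting inside the trees of level $i$, at most $2\ell+1$ segments remain. The resulting walk meets at most $2\ell+(2\ell+1)2\ell\le6\ell^2$ trees. Every edge of $P_{st}$ has scenario value at most $5b\gamma r(s)$. Now \eqref{eq-toll} gives $f(Q)\le6\ell^2\cdot5b\gamma r(s)=\Gamma r(s)$.

(b) Let $v$ lie in a tree of level $i$, and take a spoke meeting this tree. The spoke meets at most $2\ell$ trees, all of level $i$. It ends in a hub, or is followed by an edge of cost at most $2\gamma^i$ to a lower level. So $v$ reaches a hub or a lower level using at most $2\ell$ non-tree edges, each of value at most $3g(v)$. Summing over the decreasing levels, we find a hub $h(v)$ with $\delta(v,h(v))\le12\ell g(v)$.

For $v$ on $P$ we have $g(v)\le b\gamma\theta$. By \eqref{eq-toll}, $d(v,h(v))\le13\ell b\gamma\theta\le\Gamma\theta$, so there are at most $m$ distinct hubs $h(v)$. Consecutive nodes $u,v$ of $P$ satisfy $\delta(h(u),h(v))\le(24\ell+3)b\gamma\theta\le27\ell b\gamma\theta$. After removing cycles from the sequence of hubs, \eqref{eq-toll} yields
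\[ f(Q)\le\bigl(27\ell(m-1)+24\ell+1\bigr)b\gamma\theta\le m\Gamma\theta. \qedhere \]
\end{proof}

The next lemma is the central step. It shows that one scenario can handle regions with $\alpha^2$ \emph{landmarks} while losing only a factor of about $\alpha$. We choose the resolution at which $\alpha$ landmarks become visible. Above this resolution, there are at most $\alpha$ hubs. Far below it, there are fewer than $\alpha$ landmarks, and a minimum spanning tree is good enough. The two structures fit into one scenario because the detours forced by the spanning tree add up to no more than the resolution.

\begin{lemma}\label{lem-main}
Let $A\subseteq V$ be a nonempty set of landmarks, and let $\alpha\ge2$ be an integer. There is a forest scenario $\pmb c$ such that all pairs $s,t$ with $|A\cap B(s,\Lambda d(s,t))|\le\alpha^2$ satisfy
\[ UB_{st}(\pmb c)\le41\alpha\ell\Lambda\,\bigl(d(s,t)+d(s,A)\bigr). \]
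\end{lemma}
\begin{proof}
\emph{Step 1: a spanning tree.} Take the forest of Lemma~\ref{lem-cells}. We call its trees \emph{cells}, and write $a(v)$ for the landmark in the cell of $v$. For $e=uv$, let $\kappa(e)=\max\{f(e),\rho(u),\rho(v)\}$. Complete the cells to a spanning tree $Y$ by adding a minimum spanning tree, with respect to $\kappa$, of the graph in which the cells are contracted. It has two properties.
\begin{itemize}
\item[(Y1)] A path in $Y$ that meets $m$ cells and whose edges have $\kappa\le x$ costs at most $3mx$.
\item[(Y2)] All edges of the $s$-$t$ path in $Y$ have $\kappa\le\kappa_{st}:=8\ell(d(s,t)+d(s,A))$.
\end{itemize}
For (Y1), the part of the path in a cell is trivial or is covered by two root paths of cost at most $x$. There are $m-1$ further edges. For (Y2), all edges of $P_{st}$ have $\kappa\le\kappa_{st}$. By the bottleneck property of minimum spanning trees, so do the edges between cells on the $s$-$t$ path in $Y$. The parts inside the cells then have endpoints with $\rho\le\kappa_{st}$, and all edges on the root path of a node $v$ have $\kappa\le\rho(v)$.

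If $|A|<\alpha$, the scenario that is zero on $Y$ and one elsewhere gives cost at most $3\alpha\kappa_{st}$, and we are done. So let $|A|\ge\alpha$ and define
\[ T(v)=\min\{x:|A\cap B(v,x)|\ge\alpha\}>0,\qquad \varepsilon=\frac1{24\alpha b}. \]
We have $|T(u)-T(v)|\le d(u,v)$.

\emph{Step 2: light components.} An edge $e=uv$ of $Y$ is \emph{light} if $\kappa(e)\le\varepsilon\min\{T(a(u)),T(a(v))\}$. Let $L$ be the set of light edges. For a component $C$ of $(V,L)$, let $\mu(C)=|A\cap C|$. We claim that $\mu(C)<\alpha$, and that there is a number $\sigma(C)$ bounding the cost of every light path in $C$, with
\begin{equation}\label{eq-sigma}
\sigma(C)\le\frac{\mu(C)}{4\alpha b}\,T(v)\qquad\text{for all }v\in C.
\end{equation}
For a single node, take $\sigma(C)=0$. Otherwise, note that the root paths of both ends of a light edge are light. So $C$ contains the landmark of every cell that it meets. Let $a\in A\cap C$ maximize $T$. All edges of $C$ have $\kappa\le\varepsilon T(a)$. If $\mu(C)\ge\alpha$, then $\alpha$ landmarks can be reached from $a$ by light paths that each meet at most $\alpha$ cells. By (Y1), they lie within distance $3\alpha\varepsilon T(a)<T(a)$, a contradiction. Hence $\mu(C)<\alpha$, and we can take $\sigma(C)=3\mu(C)\varepsilon T(a)\le T(a)/2$. This implies $T(a)\le2T(v)$ for all $v\in C$, and \eqref{eq-sigma} follows.

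\emph{Step 3: the contracted network.} Let $G'=G/L$, and write $[v]$ for the component of $v$. On $G'$ we use the cost function
\[ f'(S)=f(S)+\sum_{C\text{ incident with }S}\sigma(C), \]
with metric $d'$ and balls $B'$. If $[u]\ne[v]$, a $[u]$-$[v]$ path $Q'$ in $G'$ extends through light edges to a $u$-$v$ path of cost at most $f'(Q')$. In particular, $d(u,v)\le d'([u],[v])$ in this case. Let $r(C)=\min\{x:\mu(B'(C,x))\ge\alpha\}$. We claim that
\begin{equation}\label{eq-r}
T(v)\le r([v])\le2T(v).
\end{equation}
As $\mu([v])<\alpha$, the ball $B'([v],r([v]))$ contains a second component, so $r([v])\ge\sigma([v])$. All landmarks in this ball are therefore within distance $r([v])$ of $v$. This is the first inequality.

For the second, consider the paths $P_{va}$ with $a\in A\cap B(v,T(v))$. Stop each path as soon as the components it has met have total mass at least $\alpha$. The total mass then stays below $2\alpha$, and $T\le2T(v)$ along the path. By \eqref{eq-sigma}, its image has $f'$-value at most $T(v)+T(v)/b\le2T(v)$. Either one of the paths collects mass $\alpha$, or all of them reach their landmarks. In both cases, $B'([v],2T(v))$ has mass at least $\alpha$.

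Let $H$ be given by Lemma~\ref{lem-net} for $G'$, $\mu$ and $M=\alpha$. Apply Lemma~\ref{lem-hubs} to $G'$, $f'$, $H$ and $r$, and let $\pmb c$ be the extension of the resulting scenario to $G$.

\emph{Step 4: the guarantee.} Let $s\ne t$ be as in the statement, let $\Delta=d(s,t)$, and let $Q$ be a shortest $s$-$t$ path. If $[s]=[t]$, then $Q$ is the path in $Y$ and $f(Q)\le\sigma([s])$. Otherwise its image $Q'$ is a shortest path in $G'$, and $f(Q)\le f'(Q')$. We distinguish three cases.

\emph{Case 1: $\varepsilon T(s)>2\kappa_{st}$.} Consider the first $\alpha$ cells on the $s$-$t$ path in $Y$, or all of them if there are fewer. By (Y1) and (Y2), their landmarks are within distance $4\alpha\kappa_{st}\le T(s)/2$ of $s$. By the definition of $T(s)$, the path thus meets fewer than $\alpha$ cells. Their landmarks have $T\ge T(s)/2$, so all its edges are light. Hence it equals $Q$, and $f(Q)\le3\alpha\kappa_{st}$.

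\emph{Case 2: $\varepsilon T(s)\le2\kappa_{st}$ and $T(s)\ge2b\Delta$.} We have $T\le2T(s)$ along $P_{st}$. By \eqref{eq-sigma}, the landmarks in the components met by $P_{st}$ are within distance $\Delta+T(s)/(2b)<T(s)$ of $s$. So these components have total mass below $\alpha$. Using \eqref{eq-sigma} again, and then \eqref{eq-r},
\[ d'([s],[t])\le\Delta+\frac{T(s)}{2b}\le\frac{T(s)}b\le\frac{r([s])}b. \]
Lemma~\ref{lem-hubs}(a) gives $f(Q)\le2\Gamma T(s)$, which also holds if $[s]=[t]$. Thus $f(Q)\le4\Gamma\kappa_{st}/\varepsilon=96\alpha b\Gamma\kappa_{st}$.

\emph{Case 3: $T(s)<2b\Delta$.} Now $T\le3b\Delta$ along $P_{st}$. The components it meets have $\sigma\le\Delta$, which settles the case $[s]=[t]$. They also have $r\le\theta:=6b\Delta$, and the edges of its image have $f'(e)\le3\Delta\le\theta$. Let $P'$ be an $[s]$-$[t]$ path in this image. A hub $y$ within $d'$-distance $\Gamma\theta$ of $P'$ has $r(y)\le2\Gamma\theta$. So all landmarks in $B'(y,r(y))$ are within distance $\Delta+3\Gamma\theta\le\Lambda\Delta$ of $s$. These balls are disjoint, and each contains at least $\alpha$ landmarks. By the assumption on $s,t$, there are at most $\alpha$ such hubs. Lemma~\ref{lem-hubs}(b) gives $f(Q)\le6\alpha b\Gamma\Delta$.

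In every case, $f(Q)\le768\alpha\ell b\Gamma(\Delta+d(s,A))\le41\alpha\ell\Lambda(\Delta+d(s,A))$.
\end{proof}

It remains to use a sequence of landmark sets of decreasing density, an idea familiar from \cite{TZ}.

\begin{theorem}\label{th-main}
For every undirected network, every $\cU$ and every $K\ge1$, there are at most $K$ representative scenarios with guarantee $O(n^{1/(2K)}\log^{17}n)$. The hidden constant is absolute. The same holds for every cost function $f$.
\end{theorem}
\begin{proof}
Let $\alpha=\lceil n^{1/(2K)}\rceil\ge2$. For each $k\in[K]$ with $\alpha^{2k-2}\le n$, let $A_k$ be the set from Lemma~\ref{lem-net} for unit masses and $M=\alpha^{2k-2}$. Let $\pmb c_k$ be the scenario of Lemma~\ref{lem-main} for $A_k$ and $\alpha$. Note that $A_1=V$.

Fix $s\neq t$, put $\Delta=d(s,t)$, and take the largest $k$ with $d(s,A_k)\le6\Lambda\Delta$. Suppose that $B(s,\Lambda\Delta)$ contains more than $\alpha^2$ nodes of $A_k$. Their balls from Lemma~\ref{lem-net} are disjoint. So each has radius less than $2\Lambda\Delta$, and $|B(s,3\Lambda\Delta)|>\alpha^{2k}$. Then $\alpha^{2k}<n$, so that $k<K$ and $A_{k+1}$ is defined. Moreover, $d(s,A_{k+1})\le6\Lambda\Delta$, which contradicts the choice of $k$.

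Hence Lemma~\ref{lem-main} applies, and $UB_{st}(\pmb c_k)\le41\alpha\ell\Lambda(1+6\Lambda)\Delta$. The claim follows from $\Lambda=O(\ell^8)$.
\end{proof}

The exponent cannot be improved, even on a chain of parallel edges.

\begin{theorem}\label{th-lower}
For all $n\ge2$ and $K\ge1$, there is an undirected series-parallel network with at most $n$ nodes and $N\le2n$ in which any $K$ representative scenarios have guarantee at least $n^{1/(2K)}/\sqrt{8K}$.
\end{theorem}
\begin{proof}
Let $a=\lfloor n^{1/(2K)}/\sqrt{2K}\rfloor$. If $a<2$, the bound is below one. Otherwise it suffices to prove the bound $a$. Put $q=Ka^2+a$ and take a chain of $q^K$ links, numbered from zero. It has $q^K+1\le(2Ka^2)^K\le n$ nodes. Each link consists of parallel edges of types $0,\dots,K$. For each type $k$ and each residue $z$ modulo $q^k$, one scenario of $\cU$ charges $a^k$ to the edges of type $k$ on the links congruent to $z$, and zero elsewhere.

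For each $k\in\{0,\dots,K\}$, divide the chain into \emph{$k$-blocks} of $q^k$ consecutive links. Crossing a $k$-block on edges of type $k$ costs $a^k$. For each representative scenario, fix a cheapest edge on every link; we say that it \emph{picks} this edge.

Suppose that the guarantee is less than $a$. Then for every $k$-block, the edges picked by some representative scenario cross it at cost less than $a^{k+1}$. None of them has a type above $k$. If $m_i$ of them have type $i<k$, averaging over the $q^i$ residues gives $a^im_i/q^i<a^{k+1}$. Therefore
\[ \sum_{i<k}m_i<aq^k\sum_{j\ge1}\Bigl(\frac aq\Bigr)^j=\frac{a^2q^k}{q-a}=\frac{q^k}K. \]
So type $0$ is picked on every link, and each type $k\in[K]$ is missing on fewer than $q^K/K$ links. On some link, all $K+1$ types are picked. This is impossible with $K$ scenarios.
\end{proof}

As $n^{1/(2K)}\le\sqrt2$ for $K\ge\log_2n$, the two theorems determine the worst-case guarantee up to polylogarithmic factors for all $K$.

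It is essential that representative scenarios may lie outside $conv(\cU)$. Consider a chain of $N$ links with $N$ parallel edges each, where the $i$-th edge costs one in scenario $i$ and zero otherwise. Every $\pmb c\in conv(\cU)$ has a shortest path between the ends that uses the same index on all links. It costs $N=n-1$, while the optimum is one.

\section{On logarithmic guarantees}\label{sec-log}

With a few more scenarios, the large power of the logarithm in Theorem~\ref{th-main} can be avoided. We use the standard device of combining widely separated scales by contraction.

\begin{theorem}\label{th-log}
For every undirected network and every cost function $f$, there are at most $2\ell^2=O(\log^2n)$ representative scenarios with guarantee $53\ell=O(\log n)$.
\end{theorem}
\begin{proof}
For $i\in\mathbb Z$, obtain $G_i$ from $G$ by deleting all edges with $f(e)>2^i$ and contracting all edges with $f(e)\le2^{i-\ell}$. Apply Lemma~\ref{lem-cluster}(b) to the images of the paths $P_{uv}$ with $d(u,v)\le2^i$. Extend the resulting forests to maximal spanning forests $F_{i,1},\dots,F_{i,2\ell}$ of $G_i$. By induction, $F_{i,j}\cup F_{i-\ell,j}\cup F_{i-2\ell,j}\cup\cdots$ is a maximal spanning forest of the edges with $f(e)\le2^i$. Each $j\in[2\ell]$ and each residue of $i$ modulo $\ell$ thus give a spanning tree of $G$. We use the scenario that is zero on this tree and one elsewhere.

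Let $2^{i-1}<d(s,t)\le2^i$. For some $j$, the images of $s$ and $t$ are joined in $F_{i,j}$ by a path that is covered by $26\ell$ pieces, each of cost at most $2^i$. The $s$-$t$ path in the corresponding spanning tree adds fewer than $n$ edges of cost at most $2^{i-\ell}\le2^{i-1}/n$. Its cost is at most $(52\ell+1)d(s,t)$.
\end{proof}

Even far more scenarios do not help beyond this point. The proof adapts the binary tree examples of \cite{ANR,CHHR} to many scenarios.

\begin{theorem}\label{th-loglower}
For every $\epsilon\in(0,1)$, there is $\eta>0$ with the following property. For every $h\ge1$, some undirected network with $n=N=2^h$ has no set of at most $n^{1-\epsilon}$ representative scenarios with guarantee below $\eta\log_2n$.
\end{theorem}
\begin{proof}
Take the binary tree of all $0$-$1$ words of length less than $h$, and add a parent $s$ of the empty word. Join each word $y$ to its parent by two parallel edges $e_{y0}$ and $e_{y1}$. For each $z\in\{0,1\}^h$, one scenario of $\cU$ charges one to the edges $e_w$ for which $w$ is a prefix of $z$, and zero elsewhere.

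Given $z$, let $t=z_1\cdots z_{h-1}$. Consider the $s$-$t$ path whose $j$-th edge has index $z_1\cdots z_{j-1}(1-z_j)$. A scenario $z'$ charges this edge only if $j$ is the first position in which $z'$ differs from $z$. So $OPT(s,t)\le1$.

A representative scenario picks one of the two edges above each word. If $z$ is uniformly random, the cost of the picked $s$-$t$ path in scenario $z$ is binomial with parameters $h$ and $1/2$. For $\eta<1/2$, it is at most $\eta h$ with probability at most $n^{-1+H_2(\eta)}$, where $H_2$ is the binary entropy. Choose $\eta$ with $H_2(\eta)<\epsilon$. By the union bound, for some $z$ all picked paths cost more than $\eta h$.
\end{proof}

Our guarantees depend on $n$ and not on $N$. In terms of $N$ alone, no fixed number of scenarios improves on Theorem~\ref{th-known}.

\begin{theorem}\label{th-mid}
For all $N$ and $K$, there is an undirected network with $|\cU|=N$ in which any $K$ representative scenarios have guarantee at least $N$.
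\end{theorem}
\begin{proof}
Regular graphs of arbitrarily large degree and girth exist \cite{ES}. Take one with degree at least $2N^{K+1}$ and girth above $N^2+N$. Replace each edge by $N$ copies, where copy $i$ costs one in scenario $i$ and zero otherwise. The copies picked by $K$ representative scenarios color the original edges with $N^K$ colors. Some color class has average degree at least $2N$. It has a subgraph of minimum degree at least $N$, and hence a path with $N$ edges.

The ends of this path have $OPT\le1$. Along it, each representative scenario picks one index throughout, at cost $N$. Every other route between the ends has more than $N^2$ edges, and thus costs more than $N$.
\end{proof}

\section{On directed networks and regret}\label{sec-dir}

The \emph{regret} of an $s$-$t$ path is the maximum, over all scenarios in $\cU$, of its length minus the length of a shortest $s$-$t$ path in that scenario. Guarantees for \textsc{MinMax Regret} are defined as before, with regret in place of $f$. In this setting and in directed networks, the exponent no longer tends to zero as $K$ grows. We use a layered graph with unique routes in the style of \cite{Hesse}.

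\begin{theorem}\label{th-dir}
For all integers $K\ge1$ and $h\ge2$, there is an acyclic directed network with $n=16h^3K^3$ nodes in which any $K$ representative scenarios have guarantee at least $h/2=\Omega(n^{1/3}/K)$ for \textsc{MinMax}. The same bound holds for \textsc{MinMax Regret} in an undirected network.
\end{theorem}
\begin{proof}
Let $q=2K$. For $j\in[h]$ and $x\in\mathbb Z_{hq}\times\mathbb Z_{hq^2}$, create a \emph{junction} $(j,x)$. It consists of an entry and an exit, joined by $q$ parallel arcs with labels $1,\dots,q$. For $j<h$ and $a\in[q]$, add an arc from the exit of $(j,x)$ to the entry of $(j+1,x+(a,a^2))$.

The \emph{line} $(x,a)$ consists of the junctions $(j,x+j(a,a^2))$ for $j\in[h]$, and has label $a$. Every junction lies on exactly one line of each label. Two lines share at most one junction, because $0<|(j-j')(a-a')|<hq$ for $j\ne j'$ and $a\ne a'$.

Consider any path from the first entry to the last exit of a line with label $a$, with steps $a_1,\dots,a_{h-1}$. The sums $\sum_j(a_j-a)$ and $\sum_j(a_j^2-a^2)$ vanish modulo $hq$ and $hq^2$, respectively. They are smaller than these moduli in absolute value, so both are zero. Thus $\sum_j(a_j-a)^2=0$, and the path follows the line.

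Each line has a scenario in $\cU$. It charges one to those arcs in the junctions of the line that do not carry its label, and zero elsewhere. Following a line with its own label costs zero in its own scenario, and at most one in every other. At each junction, the representative scenarios pick at most half of the labels. By averaging, some line has at least $h/2$ junctions at which its label is never picked. All $K$ picked paths between its ends cost at least $h/2$.

For regret, drop the orientation and add a scenario in which every edge costs $h$. Following a line with its own label has regret at most one. A path between its ends that uses an arc backwards has at least two extra edges, and hence regret at least $2h$. All other paths follow the line. Their regret is at least their cost in the scenario of the line, where the optimum is zero. So the same argument applies.
\end{proof}

\section{Computing the scenarios}\label{sec-comp}

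Our constructions start from optimal robust paths, which are hard to find. Approximate paths are sufficient.

\begin{theorem}\label{th-comp}
Let $G$ be undirected and $\cU$ be rational. Given a $\beta$-approximate robust path for every pair, scenario sets as in Theorems~\ref{th-main} and~\ref{th-log} can be computed in expected polynomial time, with guarantees multiplied by $\beta$.
\end{theorem}
\begin{proof}
Consider a list of connected edge sets with nonnegative prices that includes all single edges. Its \emph{cover function} assigns to $S\subseteq E$ the least total price of listed sets covering $S$. This is a cost function. Its metric and its optimal paths can be computed in polynomial time: join any two nodes of a listed set by an auxiliary edge with the price of the set, and compute shortest paths. Indeed, a cover of a $u$-$v$ path contains a chain of distinct listed sets from $u$ to $v$, and the union of any such chain contains a $u$-$v$ path.

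List the given paths and the single edges, priced by $f$. The cover function $\tilde f$ satisfies $\tilde f\ge f$ and agrees with $f$ on single edges. Its metric is at most $\beta\cdot OPT$. It therefore suffices to run the constructions for $\tilde f$.

They access a cost function only through its values on single edges, its metric and its optimal paths. The only further cost function is $f'$ in Lemma~\ref{lem-main}, which we also replace by a cover function. We list the images of all single edges $e$ and of all prefixes of the paths $P_{uv}$. Their prices are $\tilde f(e)$ and $d(u,v)$, respectively, plus the values $\sigma(C)$ of all components met. This cover function is at least $f'$. The upper bounds in Steps~3 and~4 concern exactly these sets and are bounds on these prices, so the proof is unchanged.

The number of relevant scales is polynomial in the input size. The random choices in Lemmas~\ref{lem-agg} and~\ref{lem-cluster} succeed with constant probability, and success can be checked, so we repeat them as needed. Sampling the shifts with $O(\log n)$ bits suffices, since their densities are bounded and success only depends on comparing shifts and their differences with integers.
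\end{proof}

With the algorithm of \cite{LXZ}, this gives randomized quasi-polynomial preprocessing with $\beta=O(\log n\log N)$. Afterwards, a query needs one nominal shortest path computation and one evaluation of $f$ for each representative scenario.

\section{Conclusion}

We have studied how well a fixed set of $K$ scenarios can represent an uncertainty set for all shortest path queries in a network. In undirected networks, the best worst-case guarantee is $n^{1/(2K)}$ up to polylogarithmic factors, and $O(\log^2n)$ scenarios reach $O(\log n)$. These upper bounds only use monotonicity and subadditivity. They therefore also hold for any bounded set of nonnegative cost vectors, and for any monotone norm of the scenario costs. In directed networks and for regret, a polylogarithmic guarantee can require polynomially many scenarios.

The results are asymptotic, and we have not tested the constructions numerically. The factor $\log^{17}n$ has not been optimized. It remains open whether $O(\log n)$ scenarios suffice for a logarithmic guarantee, and what the exact trade-off is in directed networks, in particular in planar ones.

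\begin{thebibliography}{99}

\bibitem{ABV} H.~Aissi, C.~Bazgan, and D.~Vanderpooten. Min--max and min--max regret versions of combinatorial optimization problems: A survey. \emph{European Journal of Operational Research}, 197(2):427--438, 2009.

\bibitem{AP} B.~Awerbuch and D.~Peleg. Sparse partitions. In \emph{FOCS}, 1990.

\bibitem{ANR} Y.~Azar, J.~Naor, and R.~Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18(2):221--237, 1995.

\bibitem{BDF} A.~Badanidiyuru, S.~Dobzinski, H.~Fu, R.~Kleinberg, N.~Nisan, and T.~Roughgarden. Sketching valuation functions. In \emph{SODA}, 2012.

\bibitem{BFN} Y.~Bartal, N.~Fandina, and O.~Neiman. Covering metric spaces by few trees. arXiv:1905.07559, 2019.

\bibitem{Busch} C.~Busch, D.~Q. Chen, A.~Filtser, D.~Hathcock, D.~E. Hershkowitz, and R.~Rajaraman. One tree to rule them all: Poly-logarithmic universal Steiner tree. In \emph{FOCS}, 2023.

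\bibitem{CDG} T.-H.~H. Chan, M.~Dinitz, and A.~Gupta. Spanners with slack. In \emph{ESA}, 2006.

\bibitem{CHHR} D.~Q. Chen, D.~Hathcock, D.~E. Hershkowitz, and R.~Ravi. The Steiner path aggregation problem. arXiv:2510.01392, 2025.

\bibitem{Cohen} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences}, 55(3):441--453, 1997.

\bibitem{ES} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg}, 12:251--257, 1963.

\bibitem{FGK} J.~Fairbrother, M.~Goerigk, and M.~Khosravi. Problem-driven scenario reduction and scenario approximation for robust optimization. arXiv:2410.08863, 2024.

\bibitem{Filtser} A.~Filtser. Scattering and sparse partitions, and their applications. In \emph{ICALP}, 2020.

\bibitem{GHIM} M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni. Approximating submodular functions everywhere. In \emph{SODA}, 2009.

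\bibitem{G18} M.~Goerigk. Constructing representative scenarios to approximate robust combinatorial optimization problems. arXiv:1802.09792, 2018.

\bibitem{CG} M.~Goerigk and A.~Chassein. On scenario aggregation to approximate robust optimization problems. arXiv:1611.09754, 2016.

\bibitem{GK} M.~Goerigk and M.~Khosravi. Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499, 2022.

\bibitem{Hesse} W.~Hesse. Directed graphs requiring large numbers of shortcuts. In \emph{SODA}, 2003.

\bibitem{KZ} A.~Kasperski and P.~Zieli\'nski. Approximating the shortest path problem with scenarios. arXiv:1806.08936, 2018.

\bibitem{LXZ} S.~Li, C.~Xu, and R.~Zhang. Polylogarithmic approximations for robust s-t path. In \emph{ICALP}, 2024.

\bibitem{MPVX} G.~L. Miller, R.~Peng, A.~Vladu, and S.~C. Xu. Improved parallel algorithms for spanners and hopsets. In \emph{SPAA}, 2015.

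\bibitem{MPX} G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

\bibitem{TZ} M.~Thorup and U.~Zwick. Approximate distance oracles. \emph{Journal of the ACM}, 52(1):1--24, 2005.

\end{thebibliography}

\end{document}
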